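\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}{Remark}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dist}{dist}
\newcommand{\thr}{\mathrel{\triangleright}}

\title{Edge-dominance games on graphs with unbalanced small cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an edge-dominance game, two players move simultaneously on an oriented graph,
and a player scores by standing at a parent of the opponent.
Arthaud, Orzech and Rinard studied the winning positions when the graph has no
triangle and none of four unbalanced cycles of length \(4\) or \(5\).
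We characterize the winning positions, for every discount factor, in a larger
class of graphs defined by two combinatorial conditions.
The class contains graphs with each of the previously excluded cycles.
It also contains every graph that avoids triangles and three of the four cycles,
provided the fourth, the diamond, never shares an edge with a directed
\(4\)-cycle. In particular it contains all graded graphs.
None of these five restrictions on cycles can be dropped: without any one of
them, whether a position is winning can depend on the discount factor.
In graphs of girth at least \(5\), our two conditions are necessary as well as
sufficient for the characterization to hold.
On the original class, the characterization corrects one case of the earlier
criterion.
\end{abstract}

\section{Introduction}
Two players occupy vertices of an oriented graph \(G\).
In each round they simultaneously choose to stay or to cross one edge, in either
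direction, and play goes on for another round with probability
\(\delta\in(0,1)\).
If the players are adjacent when play stops, the one at the head of the edge pays
one unit to the one at its tail.
Arthaud, Orzech and Rinard~\cite{AOR} introduced these \emph{edge-dominance
games} as a model of positional advantage in conflict and in product competition.

We ask from which initial positions a player can guarantee a strictly positive
expected payoff.
The main theorem of~\cite{AOR} addresses this question when \(G\) has no triangle
and none of the \emph{unbalanced small cycles} \(C^4_{2,2}\), \(C^4_{3,1}\),
\(C^5_{3,2}\), \(C^5_{4,1}\).
Here \(C^{a+b}_{a,b}\) is the cycle formed by two directed paths, of lengths \(a\)
and \(b\), with the same first vertex and the same last vertex.
We call \(C^4_{2,2}\) the \emph{diamond}.
Under that assumption, a player who is not adjacent to the opponent can be losing
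only inside a pendant tree.

The assumption excludes simple landscapes, such as a square grid on a slope.
Such a grid is biconnected, and yet we will see that the higher player always
wins. A characterization that covers it needs a replacement for pendant trees.
It must also handle a difficulty caused by simultaneous moves: a move that wins
against one choice of the opponent may lose against another.

\subsection{Results and techniques}
\paragraph{Main result}
A \emph{cap} of a non-source vertex is a common parent of all its parents.
Delete sinks that have a cap for as long as possible, and call what remains the
\emph{core}.
Write \(P(u)\) for the set of parents of \(u\), and \(N[S]\) for the set of
vertices within distance \(1\) of \(S\).
Put \(T(u)=P(u)\) on the core. For a deleted vertex \(u\), let \(T(u)\) be the
connected component containing \(P(u)\) in
\[
  \bigcap_{p\in P(u)}N[T(p)].
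\]

\begin{thm}[Informal version of Theorem~\ref{thm:main}]
Suppose that a player in the core, unless at the opponent's vertex or at one of
its children, always has a move in the core that cannot be attacked in the next
round. Suppose also that the edges from the caps of a deleted vertex to its
parents, when there are several parents, lie on no directed triangle, directed
\(4\)-cycle or \(C^4_{3,1}\).
Then, for every \(\delta\), a player at \(v\) wins against a player at \(u\) if
and only if \(v\in T(u)\).
\end{thm}

We call such graphs \emph{tame}.
The proof first identifies \(T(u)\) with the set of vertices from which a player
could reach a parent of the opponent if told each move in advance.
The main step, Lemma~\ref{lmm:order}, shows that the risks of guessing are
ordered. A correct reply to the move \(b\) can lose against the move \(a\) only if
\(a\) comes strictly before \(b\) in the list: go to a parent, stay, go to a child.
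Three scales of probability then suffice to outweigh every risk.

\paragraph{Graphs covered}
A graph is tame if it has no triangle, \(C^4_{3,1}\), \(C^5_{3,2}\) or
\(C^5_{4,1}\), and no diamond shares an edge with a directed \(4\)-cycle
(Theorem~\ref{thm:cycles}).
This includes the class of~\cite{AOR} and all Hasse diagrams of graded posets.
Other tame graphs contain all the excluded cycles
(Proposition~\ref{prop:open}).
Among graphs of girth at least \(5\), the tame graphs are exactly those for which
our formula is correct (Proposition~\ref{prop:converse}).
On the class of~\cite{AOR}, the formula becomes a comparison of two distances, and
it reveals winning positions that the criterion stated there misses
(Remark~\ref{rmk:correction}).

\paragraph{Dependence on the discount factor}
For each of the five restrictions on cycles just listed, we construct a graph that
violates only that restriction and has a position that is winning for some values
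of \(\delta\) but not for others (Theorem~\ref{thm:sharp}).
So if any one restriction is removed, no criterion involving only the graph and the
position can be valid for all \(\delta\).

\paragraph{Roadmap}
Section~\ref{sec:prelim} gives definitions and examples.
Section~\ref{sec:tame} proves the characterization, and
Section~\ref{sec:classes} applies it to concrete classes.
Section~\ref{sec:constructions} presents the constructions, two of which are
deferred to Appendix~\ref{app}.
Section~\ref{sec:comp} shows that tameness can be tested, and all sets \(T(u)\)
computed, in time \(O(|V||E|)\).

\subsection{Related work}
\paragraph{Edge-dominance games}
The closest result is \cite[Theorem~5.5]{AOR}, and we know of no later extension
of it. Our proofs do not rely on that theorem, but the inspection of short cycles
in Lemma~\ref{lmm:nocorner} adapts an argument from its proof.
The constructions in~\cite{AOR} show that unbalanced cycles can destroy certain
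pure equilibria, whereas ours concern the sign of the value.

\paragraph{Pursuit-evasion games}
Deleting dominated vertices, and chasing a shadow of the evader in the smaller
graph, go back to the characterization of cop-win graphs by Quilliot~\cite{Q} and
by Nowakowski and Winkler~\cite{NW}.
Chalopin, Chepoi, Nisse and Vax\`es~\cite{CCNV} give dismantling
characterizations for several variants, including capture at distance one in
bipartite graphs.
The relations \(R_t\) in Section~\ref{sec:tame} follow the relational method
of~\cite{NW}, which Bonato and MacGillivray~\cite{BM} developed for general
turn-based pursuit games.
A robber who can also attack appears in~\cite{BFG}.
All these games are played in turns, so the problem of weighing a right guess
against a wrong one does not arise.

\paragraph{Stochastic games}
We use Shapley's theorem on discounted games~\cite{S}.
Playing ranked moves with probabilities proportional to powers of a small number
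is a standard device in concurrent reachability games; see de Alfaro, Henzinger
and Kupferman~\cite{AHK}. Our contribution on this point is the proof that a
suitable ranking exists.
In general concurrent reachability games, comparing the value with a threshold is
PosSLP-hard~\cite{AC}.

\section{Preliminaries}\label{sec:prelim}
Throughout, \(G=(V,E)\) is a finite connected oriented graph.
If \(v\to u\), then \(v\) is a \textbf{parent} of \(u\) and \(u\) is a
\textbf{child} of \(v\).
Adjacency, distance, connectivity and girth refer to the underlying undirected
graph. The set \(N[u]\) consists of \(u\) and its neighbors.
Excluded cycles are excluded as subgraphs, induced or not.
We say that \(v\) \textbf{guards} \(u\) if \(N[v]\) contains a parent of \(u\).

Let \(r(v,u)\) be \(1\) if \(v\to u\), be \(-1\) if \(u\to v\), and be \(0\)
otherwise.
From \((v_0,u_0)=(v,u)\), the players simultaneously choose
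\(v_{t+1}\in N[v_t]\) and \(u_{t+1}\in N[u_t]\).
The first player maximizes, and the second minimizes, the expectation of
\(\sum_{t\ge0}\delta^t r(v_t,u_t)\).
We denote the value by \(W(v,u)\); the value in~\cite{AOR} is
\((1-\delta)W(v,u)\).
The position \((v,u)\) is \textbf{winning} if \(W(v,u)>0\).
By~\cite{S}, the value exists, both players have optimal stationary strategies, and
\begin{equation}\label{eq:shapley}
  W(v,u)=r(v,u)+\delta\val\big(W(v',u')\big)_{v'\in N[v],\,u'\in N[u]},
\end{equation}
where \(\val\) is the value of a matrix game.
We have \(W(v,u)=-W(u,v)\) by symmetry, and \(|W-r|\le\delta/(1-\delta)\).

\begin{lmm}\label{lmm:scales}
Let \(r(v,u)\ge0\). Suppose that for each \(b\in N[u]\) there is \(q_b\in N[v]\)
such that \(W(q_b,b)>0\), and such that \(W(q_b,a)\ge0\) for all \(a\in N[u]\)
with \(r(a,u)\le r(b,u)\). Then \(W(v,u)>0\).
\end{lmm}
\begin{proof}
Draw \(b\) with probability proportional to \(\varepsilon^{1-r(b,u)}\) and move to
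\(q_b\). Against a move \(a\), the terms with \(r(b,u)\ge r(a,u)\) are
nonnegative and include \(\varepsilon^{1-r(a,u)}W(q_a,a)>0\).
The other terms are \(O(\varepsilon^{2-r(a,u)})\).
For small \(\varepsilon\), every column of~\eqref{eq:shapley} therefore has
positive expectation.
\end{proof}

\subsection{Caps and threat sets}
\begin{defi}
A vertex \(z\) is a \textbf{cap} of \(u\) if \(P(u)\neq\emptyset\) and \(z\to p\)
for all \(p\in P(u)\).
A vertex \(u\) is \textbf{buried} if every vertex reachable from \(u\) along
directed edges, including \(u\), has a cap and lies on no directed cycle.
The \textbf{core} \(H\) is the set of vertices that are not buried.
\end{defi}

Children of buried vertices are buried, and parents of core vertices are in the
core. A vertex with a cap is buried as soon as all its children are.
Hence this agrees with the deletion procedure of the introduction.

\begin{defi}
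For \(u\in H\), the \textbf{threat set} of \(u\) is \(T(u)=P(u)\).
For buried \(u\), treating parents before children, put
\(A(u)=\bigcap_{p\in P(u)}N[T(p)]\), and let \(T(u)\) be the component containing
\(P(u)\) of the subgraph induced by \(A(u)\).
We write \(v\thr u\) for \(v\in T(u)\).
\end{defi}

To see that this component exists, let \(z\) be a cap of \(u\).
By induction, \(z\in P(p)\subseteq T(p)\) for every parent \(p\) of \(u\).
Thus \(A(u)\) contains the connected set \(N[z]\), and
\begin{equation}\label{eq:cap}
  P(u)\subseteq N[z]\subseteq T(u).
\end{equation}

\begin{defi}
A \textbf{corner} is a pair \((v,u)\) with \(u\in H\) and
\(v\notin P(u)\cup\{u\}\) such that \(v\) guards every vertex of \(N[u]\cap H\).
A \textbf{hook} is a directed walk with three edges whose ends are equal or
adjacent. Thus a hook closes up to a directed triangle, a directed \(4\)-cycle or
a \(C^4_{3,1}\).
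The graph \(G\) is \textbf{tame} if,
\begin{enumerate}
\item[(T1)] there is no corner; and
\item[(T2)] for every buried vertex \(u\) with at least two parents, no edge from
a cap of \(u\) to a parent of \(u\) lies on a hook.
\end{enumerate}
\end{defi}

The next two examples are tame by Theorem~\ref{thm:cycles}.

\paragraph{Sloping grid}
Orient the grid \(\{0,\dots,m\}\times\{0,\dots,n\}\) away from \((0,0)\).
Every vertex \((i,j)\) with \(i+j\ge2\) is buried.
By induction, \(T(i,j)=\{(i',j'):i'+j'<i+j\}\).

\paragraph{Guarding without winning}
Take a diamond \(z\to p_i\to u\), for \(i=1,2\).
Add sources \(s_i\to p_i\), and a common child \(v\) of \(s_1\) and \(s_2\).
Only \(u\) is buried, and \(A(u)=\{z,p_1,p_2,v\}\), while
\(T(u)=\{z,p_1,p_2\}\).
A player at \(v\) guards both exits from \(u\), but cannot approach without giving
up one of them. This is why the definition takes a connected component.

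\section{Tame graphs}\label{sec:tame}
We first show that a player is safe when the opponent is outside the threat set.

\begin{lmm}\label{lmm:safe}
Assume \textup{(T1)}. If \(v\notin T(u)\), then \(W(v,u)\le r(v,u)\le0\).
\end{lmm}
\begin{proof}
We have \(r(v,u)\le0\) because \(P(u)\subseteq T(u)\).
If \(v=u\), then \(W(v,u)=0\).
Otherwise we claim that some \(u'\in N[u]\) has \(N[v]\cap T(u')=\emptyset\).
For \(u\in H\), this is (T1).
If \(u\) is buried and \(v\notin A(u)\), some parent of \(u\) works.
If \(v\in A(u)\setminus T(u)\), then \(u'=u\) works, since \(T(u)\) is a component
of \(A(u)\).

Let \(M\) be the maximum of \(0\) and all \(W(v,u)\) with \(v\notin T(u)\).
The move \(u'\) gives \(W(v,u)\le r(v,u)+\delta M\).
Hence \(M\le\delta M\), so \(M=0\) and the lemma follows.
\end{proof}

Next we show that a threat can be carried out by a player who guesses correctly.
Let \(R_0=E\). Obtain \(R_{t+1}\) from \(R_t\) by adding all pairs \((v,u)\) such
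that \(u\) is buried and, for each \(u'\in N[u]\), some \(v'\in N[v]\) has
\((v',u')\in R_t\). Put \(R=\bigcup_tR_t\).

\begin{lmm}\label{lmm:pursuit}
In every oriented graph, \((v,u)\in R\) if and only if \(v\thr u\).
\end{lmm}
\begin{proof}
Suppose inductively that all pairs in \(R_t\) are threats, and let
\((v,u)\in R_{t+1}\setminus R_t\).
Taking \(u'\in P(u)\) shows that \(v\in A(u)\), and taking \(u'=u\) shows that
\(v\in N[T(u)]\). Hence \(v\in T(u)\).
We prove the converse in three steps.

\emph{Step 1: if \(w\) is buried with cap \(z\), then \((v,w)\in R\) for all
\(v\in N[z]\).}
We use induction, treating children before parents.
A cap of a child \(w'\) of \(w\) is a parent of \(w\), and so is adjacent to \(z\).
Thus \((z,w')\in R\) by induction.
For a parent \(w'\) of \(w\), we have \((z,w')\in R_0\).
It follows that \((z,w)\in R\): answer the move \(w\) by a parent of \(w\), and
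any other move by \(z\).
Now \(z\) answers every move in \(N[w]\), which proves the claim.

\emph{Step 2: if \(w\) is buried with cap \(z\) and \((v,z)\in R_t\), then
\((v,w)\in R\).}
We use induction on \(t\). The case \(t=0\) follows from Step~1.
Let \((v,z)\in R_t\setminus R_{t-1}\), so that each vertex of \(N[z]\) has an
answer in \(N[v]\) with respect to \(R_{t-1}\).
This covers the parents of \(w\).
Every other vertex \(w'\in N[w]\) is buried and has a cap in \(N[z]\).
By induction, the answer to that cap also answers \(w'\).

\emph{Step 3: if \(v\thr u\), then \((v,u)\in R\).}
This is clear if \(v\to u\), and hence for \(u\in H\).
For buried \(u\), we use induction on \(u\), parents first, and then on the
distance from \(v\) to \(P(u)\) inside \(T(u)\).
Every parent of \(u\) has an answer because \(v\in A(u)\).
Every child of \(u\) has a cap in \(P(u)\), and so has an answer by Step~2.
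Finally, \(u\) is answered by a neighbor of \(v\) that is closer to \(P(u)\)
inside \(T(u)\).
\end{proof}

For \(v\thr u\), let \(\tau(v,u)\) be the least \(t\) with \((v,u)\in R_t\).
If \(u\) is buried, every \(u'\in N[u]\) has a \textbf{reply} \(v'\in N[v]\)
satisfying
\begin{equation}\label{eq:reply}
  v'\thr u'\qquad\text{and}\qquad
  \tau(v',u')\le\max\{\tau(v,u)-1,\,0\}.
\end{equation}
For \(\tau(v,u)>0\) this is the definition.
If \(v\to u\), reply to a parent of \(u\) with a cap of \(u\), to \(u\) with
\(v\), and to a child of \(u\) with \(u\).

The following lemma controls what happens after a wrong guess.
Its proof plays two pursuits against each other.

\begin{lmm}\label{lmm:order}
Assume \textup{(T2)}. Let \(u\) be buried and \(a,b\in N[u]\).
If \(a\thr q\thr b\) for some vertex \(q\), then \(r(a,u)>r(b,u)\).
\end{lmm}
\begin{proof}
Take a counterexample \((u;a,q,b)\), so that \(r(a,u)\le r(b,u)\), with
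\(\sigma=\tau(a,q)+\tau(q,b)\) as small as possible.

\emph{First case: \(\sigma=0\).} Then \(a\to q\to b\).
If \(a\) is a parent of \(u\), so is \(b\), and \(a\ne b\).
For a cap \(z\) of \(u\), the walk \(z\to a\to q\to b\) is then a hook, contrary
to (T2).
If \(a\) is \(u\) or a child of \(u\), then \(b\) is a child of \(u\), because
\(u\) lies on no directed cycle. Hence \(a\) is a child of \(u\) too.
Now \(u\to a\to q\) joins two parents of the buried vertex \(b\), which is the
situation just excluded.

\emph{Second case: \(\sigma>0\).}
The vertex \(b\) is buried, since otherwise \(q\to b\), so \(q\in H\) and
\(a\to q\).
Choose a parent \(z\) of \(a\) in \(N[b]\) as follows.
\begin{itemize}
\item If \(a\) is a parent of \(u\), so is \(b\); let \(z\) be a cap of \(u\).
\item If \(a=u\), then \(b\in P(u)\cup\{u\}\); take any \(z\in P(u)\cap N[b]\).
\item If \(a\) is a child of \(u\), let \(z=u\).
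\end{itemize}
Apply~\eqref{eq:reply} to \(q\thr b\) and the move \(z\).
This gives \(q'\in N[q]\) with \(q'\thr z\).
If \(q\) is buried, also apply~\eqref{eq:reply} to \(a\thr q\) and the move
\(q'\). This gives \(a'\in N[a]\) with \(a'\thr q'\).

Suppose that \(a\) is buried. Then \(q\) is buried, because threat sets of core
vertices lie in the core.
Since \(r(a',a)\le1=r(z,a)\), the tuple \((a;a',q',z)\) is a counterexample.
It has a smaller sum by~\eqref{eq:reply}, a contradiction.

Therefore \(a\in H\). Then \(a\) and \(b\) are distinct parents of \(u\), and
\(z\) is a cap of \(u\).
As \(z\to a\), we have \(z\in H\), so \(q'\to z\) and \(q'\in H\).
If \(q\in H\), then \(q'\to z\to a\to q\) is a hook.
If \(q\) is buried, then \(a'\to q'\to z\to a\) is a hook.
Both contain the edge \(z\to a\), contrary to (T2).
\end{proof}

\begin{thm}\label{thm:main}
Let \(G\) be tame. For every \(\delta\in(0,1)\) and all \(u,v\in V\),
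\[
  W(v,u)>0\quad\Longleftrightarrow\quad v\in T(u).
\]
In particular, \(W(v,u)=0\) exactly when \(v\notin T(u)\) and \(u\notin T(v)\).
Moreover, \(W(v,u)\ge1\) for every edge \(v\to u\).
\end{thm}
\begin{proof}
The forward implication is Lemma~\ref{lmm:safe}.
For the converse, note first that \(u\thr v\thr u\) is impossible.
If \(u\) or \(v\) is buried, this follows from Lemma~\ref{lmm:order}, with \(a\)
and \(b\) both equal to that vertex.
If both are in \(H\), it holds because \(G\) is oriented.

Let \(v\thr u\), and use induction on \(\tau(v,u)\).
If \(v\to u\), then \(u\notin T(v)\), and Lemma~\ref{lmm:safe} gives
\(W(u,v)\le-1\).
Otherwise \(u\) is buried, and \(r(v,u)=0\) since \(u\notin T(v)\).
For each \(b\in N[u]\), choose a reply \(q_b\) as in~\eqref{eq:reply}.
By induction, \(W(q_b,b)>0\).
If \(a\in N[u]\) and \(W(q_b,a)<0\), then \(a\thr q_b\) by Lemma~\ref{lmm:safe},
so \(r(a,u)>r(b,u)\) by Lemma~\ref{lmm:order}.
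Lemma~\ref{lmm:scales} now gives \(W(v,u)>0\).
\end{proof}

In graphs without hooks, the hypothesis of the theorem cannot be weakened.

\begin{prop}\label{prop:converse}
Suppose \(G\) has no hook, as is the case when its girth is at least \(5\).
If the equivalence in Theorem~\ref{thm:main} holds for all \(u,v\) at a single
value of \(\delta\), then \(G\) is tame.
\end{prop}
\begin{proof}
Condition (T2) is vacuous. Suppose that \((v,u)\) is a corner.
Then \(u\) has a parent \(m\in N[v]\), and \(m\) has a parent \(m'\in N[v]\).
An edge \(u\to v\) would give the hook \(m'\to m\to u\to v\), so \(r(v,u)=0\).

For \(b\in N[u]\), put \(b^*=b\) if \(b\in H\), and otherwise let \(b^*\) be a cap
of \(b\). In the latter case \(b\) is a child of \(u\), so \(b^*\) is a parent of
\(u\). In both cases \(b^*\in N[u]\cap H\) and \(r(b^*,u)\ge r(b,u)\).
Choose a parent \(q_b\in N[v]\) of \(b^*\).
Then \(q_b\in H\), and \(q_b\in T(b)\) by~\eqref{eq:cap}, so \(W(q_b,b)>0\).

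Suppose that \(W(q_b,a)<0\) for some \(a\in N[u]\) with \(r(a,u)\le r(b,u)\).
Then \(a\in T(q_b)=P(q_b)\), so \(a\to q_b\to b^*\).
Since \(a\ne b^*\) and \(r(a,u)\le r(b^*,u)\), either \(u\to a\) or \(b^*\to u\).
Either edge extends this path to a hook, which is impossible.
Lemma~\ref{lmm:scales} thus gives \(W(v,u)>0\), although \(v\notin P(u)=T(u)\).
\end{proof}

\section{Graphs with unbalanced small cycles}\label{sec:classes}
We now exhibit classes of tame graphs. Consider the following restrictions.
\begin{enumerate}
\item[(a)] \(G\) has no triangle.
\item[(b)] \(G\) has no \(C^4_{3,1}\).
\item[(c)] \(G\) has no \(C^5_{3,2}\).
\item[(d)] \(G\) has no \(C^5_{4,1}\).
\item[(e)] No diamond of \(G\) shares an edge with a directed \(4\)-cycle.
\end{enumerate}

\begin{lmm}\label{lmm:nocorner}
A graph satisfying \textup{(a)--(d)} has no corner.
\end{lmm}
\begin{proof}
Let \((v,u)\) be a corner. Then \(u\) has a parent \(m\) adjacent to \(v\).
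Since \(v\) guards \(m\), restriction (a) forces \(v\to m\to u\).

Suppose that \(u\) has a child \(w\in H\), and let \(q\in N[v]\) be a parent of
\(w\). By (a), we have \(w\ne v\) and \(q\notin\{m,u\}\).
We obtain a \(C^4_{3,1}\) if \(q=v\), a \(C^5_{3,2}\) if \(v\to q\), and a
\(C^5_{4,1}\) if \(q\to v\).

So all children of \(u\) are buried, and \(u\in H\) has no cap.
Some parent \(p\) of \(u\) is therefore not a child of \(v\).
It has a parent \(q\) adjacent to \(v\), and again \(q\notin\{m,u\}\).
The path \(v\to m\to u\leftarrow p\leftarrow q\) closes up to a \(C^5_{3,2}\),
whichever way the edge between \(q\) and \(v\) points.
\end{proof}

Call \(G\) \textbf{graded} if its vertices have integer heights that drop by
exactly one along each edge.

\begin{thm}\label{thm:cycles}
Every graph satisfying \textup{(a)--(e)} is tame.
In particular, every graded graph is tame.
\end{thm}
\begin{proof}
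Lemma~\ref{lmm:nocorner} gives (T1).
Every edge mentioned in (T2) lies on a diamond, and by (a) and (b) every hook lies
on a directed \(4\)-cycle. Thus (e) gives (T2).
In a graded graph, each cycle has equally many edges in its two directions, which
implies (a)--(e).
\end{proof}

Without diamonds, we are in the setting of~\cite{AOR}.

\begin{cor}\label{cor:old}
Suppose \(G\) has no triangle and no unbalanced small cycle.
Then \(W(v,u)>0\) if and only if either \(v\to u\), or there is a directed path
\(p\to c\to l\) such that,
\begin{enumerate}
\item the edge \(c\to l\) is a bridge, and the side containing \(l\) is a tree
that is directed away from \(l\) and contains \(u\); and
\item \(\dist(v,p)\le\dist(u,c)\).
\end{enumerate}
\end{cor}
\begin{proof}
A buried vertex \(w\) has a single parent \(w'\), since two parents and a cap
would give a diamond.
The set \(N[T(w')]\) is connected, so it equals \(T(w)\).
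If item~1 holds, the whole tree is buried.
By iteration, \(T(u)\) is then the set of vertices within distance \(\dist(u,c)\)
of \(T(c)\). Since \(p\in T(c)\), the two items imply \(v\in T(u)\).

Conversely, let \(v\in T(u)\setminus P(u)\). Then \(u\) is buried.
Follow parents from \(u\) to the first core vertex \(c\), and let \(l\) be the
preceding vertex.
All descendants of \(l\) are buried and have a single parent, so item~1 holds.
As \(T(c)=P(c)\), item~2 holds for some parent \(p\) of \(c\).
\end{proof}

\begin{rmk}\label{rmk:correction}
Corollary~\ref{cor:old} corrects the even-distance case of
\cite[Theorem~5.5]{AOR}.
That statement requires a shortest path between the players on which the two edges
at the midpoint both point towards the loser.
Take the directed \(5\)-cycle \(c\to a\to v\to b\to p\to c\), with a pendant path
\(c\to l\to u\).
The only shortest path from \(v\) to \(u\) is \(v,a,c,l,u\), and its edge
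\(c\to a\) points towards \(v\).
Nevertheless \(\dist(v,p)=2=\dist(u,c)\), so \(W(v,u)>0\).
The winner takes the longer route, through \(b\).
\end{rmk}

Tameness does not require any particular cycle to be absent.

\begin{prop}\label{prop:open}
The following graphs are tame with \(H=V\), so that \(W(v,u)>0\) if and only if
\(v\to u\).
\begin{enumerate}
\item Every orientation of a Cartesian product of at least three connected
triangle-free graphs, each with an edge. Examples are three-dimensional grids and
hypercubes of dimension at least three.
\item With probability tending to \(1\), a uniformly random orientation of
\(G(n,p)\), when \((\ln n)^2/n\le p\le n^{-1/2}\).
\end{enumerate}
\end{prop}
\begin{proof}
It suffices to show that no \(v\notin P(u)\cup\{u\}\) guards all of \(N[u]\).
Indeed, no sink then has a cap, so \(H=V\), and (T1) and (T2) follow.

In the first case, such a \(v\) guards \(u\) only if \(\dist(u,v)=2\).
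The two vertices then agree in some coordinate.
Changing that coordinate gives a neighbor of \(u\) at distance \(3\) from \(v\),
which \(v\) does not guard.

In the second case, fix \(u\ne v\) and expose \(S=N[v]\setminus\{u\}\).
Except with probability \(e^{-\Omega(np)}\), we have \(|S|\le2np\).
Each vertex outside \(S\cup\{u\}\) is then, independently, a parent of \(u\) with
no neighbor in \(S\) with probability at least \((p/2)(1-p)^{2np}=\Omega(p)\).
Such a vertex is not guarded by \(v\), and one exists except with probability
\(e^{-\Omega(np)}\). Take a union bound over \(u\) and \(v\).
\end{proof}

With probability tending to \(1\), the random graphs in item~2 are connected and
contain every oriented cycle of length at most \(5\).

\section{Constructions where winning depends on the discount factor}
\label{sec:constructions}
\begin{thm}\label{thm:sharp}
For each of the restrictions \textup{(a)--(e)}, there is a graph satisfying the
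other four, with a position that is winning for one value of \(\delta\) and not
winning for another.
\end{thm}

We treat (b) below. The constructions for (a), (c) and (d) are in
Proposition~\ref{prop:three}, and the one for (e) is in
Proposition~\ref{prop:diamond}.
The former have no diamond and so satisfy (T2), while the latter satisfies (T1) by
Lemma~\ref{lmm:nocorner}.
Thus neither hypothesis of Theorem~\ref{thm:main} can be omitted.
The construction for (a) uses transitive triangles, and we leave open what happens
when only directed triangles are allowed.

Call a vertex \textbf{sheltered} if it is a source or a child of a source.

\begin{lmm}\label{lmm:tools}
The following hold in every oriented graph.
\begin{enumerate}
\item If \(v\) is sheltered, or if \(N[v]\) contains a sheltered vertex that \(u\)
does not guard, then \(W(v,u)\ge r(v,u)\).
\item Let \(r(v,u)\ge0\), and let \(Q\subseteq N[v]\) satisfy \(W\ge0\) on
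\(Q\times N[u]\). If each \(u'\in N[u]\) has some \(q\in Q\) with
\(W(q,u')\ge\eta\), then \(W(v,u)\ge\delta\eta/|Q|\).
\end{enumerate}
\end{lmm}
\begin{proof}
From a sheltered vertex, go to a source and stay there.
In the other case of item~1, first move to the unguarded sheltered vertex.
For item~2, play uniformly on \(Q\) in~\eqref{eq:shapley}.
\end{proof}

\begin{prop}
In the graph formed by the path \(s\to z\to p\to u\to v\) and the edge \(z\to v\),
whose only cycle is a \(C^4_{3,1}\), we have \(W(v,u)<0\) for \(\delta<1/2\) and
\(W(v,u)>0\) for \(\delta=0.99\).
\end{prop}
\begin{proof}
The first claim follows from \(W(v,u)\le-1+\delta/(1-\delta)\).
For the second, put \(\mu=W(z,u)\) and \(\nu=\min\{W(z,p),W(z,v)\}\).
Lemma~\ref{lmm:tools} gives \(\mu\ge0\), \(\nu\ge1\) and \(W(p,v)\ge0\).
Moving to \(z\) shows that \(W(p,u)\ge1+\delta\min\{\mu,\nu\}\).
At \((z,u)\), move to \(p\) with probability \(\varepsilon\) and otherwise stay.
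This gives
\begin{equation}\label{eq:mu}
 \mu\ge\delta\min\big\{(1-\varepsilon)\nu,\;
 (1-\varepsilon)\mu+\varepsilon(1+\delta\min\{\mu,\nu\})\big\}.
\end{equation}
Taking \(\varepsilon=1/2\) gives \(\mu\ge\delta/2\).
By Lemma~\ref{lmm:tools} with \(Q=\{s,z\}\), each of \(W(s,p)\), \(W(s,u)\) and
\(W(s,v)\) is at least \(\delta^2/4\). Also \(W(s,z)\ge1\).
Moving from \(z\) to \(s\) therefore gives \(\nu\ge1+\delta^3/4>1.24\).

If \(\mu<1.1\), then~\eqref{eq:mu} with \(\varepsilon=0.1\) gives
\(\mu\ge\min\{1.104,\,0.099+0.989\mu\}>\mu\), which is absurd.
So \(\mu\ge1.1\), and moving from \(v\) to \(z\) gives
\(W(v,u)\ge-1+0.99\cdot1.1>0\).
\end{proof}

\section{Computing winning positions}\label{sec:comp}
\begin{prop}
In time \(O(|V||E|)\), one can decide whether \(G\) is tame and, if it is, list
all winning positions.
\end{prop}
\begin{proof}
To find the caps of \(u\), count for each vertex its children in \(P(u)\).
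This takes time \(O(|E|)\) per vertex \(u\), and deleting sinks then gives \(H\).
For each \(v\), the vertices it guards, and hence the corners \((v,u)\), can be
found in time \(O(|E|)\).
An edge \(z\to p\) lies on a hook exactly when one of the following holds: \(N[z]\)
contains a grandchild of \(p\), or \(N[p]\) contains a grandparent of \(z\), or
\(N[P(z)]\) contains a child of \(p\).
These sets take time \(O(|E|)\) per vertex to compute, and the test takes time
\(O(|V|)\) per edge.
Finally, the sets \(T(u)\) require one intersection per edge, and one graph search
and one neighborhood computation per vertex.
\end{proof}

\appendix
\section{Proofs for the remaining constructions}\label{app}
To \textbf{link} two vertices is to add a new source, their \emph{link}, whose
children are exactly these two vertices.
To \textbf{shelter} a vertex is to give it a new parent of degree one, which
creates no cycle.
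Every vertex counts as its own ancestor and descendant.
We will use that transitive triangles and unbalanced small cycles have exactly one
source and one sink.

\begin{prop}\label{prop:three}
Let \(F\) be the transitive triangle, \(C^5_{3,2}\) or \(C^5_{4,1}\).
There is an acyclic graph in which every triangle and every unbalanced small cycle
is a copy of \(F\), with a position that is winning for all small \(\delta\) but
not for \(\delta=1/3\).
\end{prop}
\begin{proof}
\emph{Construction.}
Let \(k\) be large. Take vertices \(u_i,s_i,m_i\) with \(m_i\to s_i\), for
\(0\le i\le k\), and a source \(h\). For \(1\le i\le k\), add the edges
\[
  s_0\to u_i,\qquad h\to u_i,\qquad s_i\to u_0,\qquad s_i\to u_i.
\]
Call \((i,j)\) \emph{open} if \(u_j\) is not a child of \(s_i\).
The open pairs are \((0,0)\) and the pairs of distinct positive indices.
For each open pair, add a link \(\ell_{ij}\) of \(m_i\) and \(u_j\).

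If \(F\) is the triangle, add \(m_i\to u_j\) for each open pair.
Otherwise, make the following additions.
\begin{itemize}
\item For each \(i\), add a vertex \(t_i\) with \(t_i\to m_i\).
\item For each edge \(s_i\to u_j\), add a vertex \(f_{ij}\) with
\(f_{ij}\to u_j\). Add \(t_i\to f_{ij}\) if \(F=C^5_{3,2}\), and
\(f_{ij}\to t_i\) if \(F=C^5_{4,1}\).
\item For each open pair, add a common child \(a_{ij}\) of \(t_i\) and \(u_j\),
and link \(a_{ij}\) with each child of \(s_i\).
\end{itemize}
Finally, shelter every vertex other than the \(s_i\) and the sources.

\emph{Cycles.}
The graph is acyclic. Consider a cycle with one source and one sink.
No two parents of \(a_{ij}\) have a common ancestor.
Indeed, among the \(u\)-vertices, the ancestors of \(t_i\) and the links of
\(a_{ij}\) reach only children of \(s_i\), and these links are sources that do not
reach \(t_i\).
So the cycle avoids the sinks \(a_{ij}\). Once these are deleted, all \(u_j\) are
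sinks. Deleting the \(u_j\) as well leaves isolated vertices and, for each \(i\),
a separate tree containing \(m_i\).
The cycle thus consists of one \(u_j\) and a path in one such tree.
It is the triangle \(\ell_{ij},m_i,u_j\) in the first construction, and the cycle
\(t_i,m_i,s_i,u_j,f_{ij}\) in the other two.

\emph{An attacking move.}
Let \(\delta\le1/3\), so that \(|W|\le3/2\), and \(W\ge1/2\) on edges.
For an open pair, put \(q_{ij}=m_i\) if \(F\) is the triangle, and
\(q_{ij}=a_{ij}\) otherwise.
The neighbors \(q_{ij}\) and \(\ell_{ij}\) of \(u_j\) are sheltered and have no
parent in \(N[s_i]\), so their values against \(N[s_i]\) are nonnegative. Moreover,
\begin{equation}\label{eq:attack}
  W(q_{ij},s_i)\ge\tfrac12\big(\delta/|N[s_i]|\big)^2.
\end{equation}
For the triangle this is clear. Otherwise apply item~2 of Lemma~\ref{lmm:tools}
twice. At \((t_i,s_i)\), use \(t_i\), \(m_i\) and the vertices \(f_{ij'}\).
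At \((a_{ij},s_i)\), use \(t_i\) and the links of \(a_{ij}\).
All these moves are sheltered and have no parent in \(N[s_i]\).

\emph{Small \(\delta\).}
At \((u_0,s_0)\), the moves \(q_{00}\) and \(\ell_{00}\) are never negative, and
are positive against \(s_0\) and \(m_0\) respectively.
Against each remaining move \(u_j\), the uniform mixture of \(s_1,\dots,s_k\)
gives at least \(1/k-\delta/(1-\delta)\), which is positive for small \(\delta\).
Play this mixture with a small positive probability, and otherwise play
\(q_{00}\) or \(\ell_{00}\) uniformly. This shows that \(W(u_0,s_0)>0\).

\emph{The value \(\delta=1/3\).}
Let \(i\neq j\) be positive, so that \(N[s_i]=\{s_i,m_i,u_i,u_0\}\).
At \((u_j,s_i)\), the moves \(q_{ij},\ell_{ij},h\) are never negative.
By~\eqref{eq:attack}, they give at least \(\eta=1/288\) against
\(s_i,m_i,u_i\) respectively. The move \(s_j\) gives at least \(1/2\) against
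\(u_0\).
Play \(s_j\) with probability \(\eta/10\), and otherwise play the other three
uniformly. This gives \(W(u_j,s_i)\ge\gamma\) for some \(\gamma>0\) independent of
\(k\).

At \((u_0,s_0)\), let the second player choose uniformly among
\(u_1,\dots,u_k\), all of which are sheltered.
A move \(s_i\) of the first player gives at most \((1-(k-1)\gamma)/k\).
No other vertex of \(N[u_0]\) is a parent of any of \(u_1,\dots,u_k\), so every
other move gives at most \(0\).
Hence \(W(u_0,s_0)\le0\) once \(k\ge1+1/\gamma\).
\end{proof}

The last construction compares a fast pursuit that rarely succeeds with a slow
pursuit that succeeds more often.

\begin{prop}\label{prop:diamond}
There is a graph satisfying \textup{(a)--(d)}, with a position that is winning for
all small \(\delta\) but not for \(\delta=1/2\).
\end{prop}
\begin{proof}
\emph{Construction.}
Let \(K=8^{20}\). The index \(l\) ranges over \(\mathbb Z/4\), and the indices of
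\(d,e,z,o,S\) are read modulo \(2\). Put
\[
  S_0=\{c_0,c_2,x_1,\dots,x_K\},\qquad S_1=\{c_1,c_3,c_*\}.
\]
We build the graph in four stages.
\begin{enumerate}
\item Take the following edges, where an arrow to or from a set stands for an edge
for each of its members:
\begin{gather*}
 a_l\to\{a_{l+1},b_{l+1},w_l\},\qquad b_l\to\{d_{l+1},w_l\},\qquad
 c_l\to\{a_l,b_l\},\\
 \{d_l,e_l\}\to S_l\to z_l,\qquad z_l\to w_l\to o_l,\qquad z_1\to w_*\to o_1.
\end{gather*}
\item Add a vertex \(f\) with \(c_*\to f\to\{w_*,c_0,c_2\}\).
\item Let \(n_l=12\) for even \(l\) and \(n_l=2\) for odd \(l\). Add paths
\[
 a_l\to t_{l,1}\to\cdots\to t_{l,n_l}\leftarrow e_{l+1},\qquad
 t_{l,1}\to g_l\to c_{l-1}.
\]
\item Link \(t_{l,i}\) with \(c\) for all \(i<n_l\) and \(c\in S_{l+1}\), except
for the pair \((t_{l,1},c_{l-1})\).
Then shelter every vertex other than the sources and the \(z\)-, \(w\)- and
\(o\)-vertices.
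\end{enumerate}

\emph{Cycles.}
After stage~1 the graph is bipartite: give \(a_l,b_l,d_l,e_l,z_l,o_l\) the parity
of \(l\), give \(S_l\) and \(w_l\) the opposite parity, and make \(w_*\) even.
Directed walks with three edges can end only as follows.
\[
\begin{array}{c|l}
\text{start}&\text{possible ends}\\\hline
a_l&a_{l-1},\ b_{l-1},\ w_{l+2},\ d_{l+1},\ o_{l+1},\ S_l\\
b_l&a_{l\pm1},\ b_{l\pm1},\ z_{l+1}\\
c_l&a_{l+2},\ b_{l+2},\ w_{l+1},\ d_l,\ o_l,\ S_{l+1}\\
x_j,\ c_*&o_0,\ o_1\\
d_l,\ e_l&\text{vertices outside }S_l
\end{array}
\]
No end is a child of the start, so there is no \(C^4_{3,1}\).

In stage~2, the pairs \(\{c_0,c_2\}\) and \(\{c_*,w_*\}\) lie on opposite sides of
the bipartition, with no edge between them.
The first has common neighbors \(d_0,e_0,z_0\), and the second has only \(z_1\).
These give alternating \(4\)-cycles and diamonds through \(f\).
The only paths of length \(3\) between the two pairs are
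\(c_l\to b_l\to d_1\to c_*\) for even \(l\), and they give directed \(5\)-cycles.

In stage~3, a cycle through \(t_{l,n_l}\) has a sink there and a source at
\(e_{l+1}\). If it violated (a)--(d), it would contain a directed path of length
at most \(2\) from \(e_{l+1}\) to \(a_l\), and there is none.
Every other new cycle contains some path \(a_l\to t_{l,1}\to g_l\to c_{l-1}\).
Its ends are not adjacent, and their only common neighbor \(a_{l-1}\) gives a
directed \(5\)-cycle.

In stage~4, a forbidden cycle through the link of \(t=t_{l,i}\) and
\(c\in S_{l+1}\) requires directed paths from \(t\) and from \(c\) to a common
vertex \(y\), of total length at most \(3\).
If \(y\) is some \(t_{l,j}\) or \(g_l\), the path from \(c\) passes through
\(a_l\). Reaching \(a_l\) takes two steps from \(c_{l-1}\), and at least three
from the rest of \(S_{l+1}\).
Otherwise \(i=1\), and \(y\) is \(c_{l-1}\), two steps from \(t\), or a child of
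\(c_{l-1}\), three steps from \(t\). There are no edges inside \(S_{l+1}\).
So in all cases \((t,c)=(t_{l,1},c_{l-1})\), the pair that was not linked.
Hence (a)--(d) hold.

\emph{Guards.}
The following facts are read off from the lists of parents.
\begin{enumerate}
\item[(G1)] The vertex \(c_{l+1}\) is not guarded by any \(a_j,w_j,z_j,o_j\) with
\(j\in\mathbb Z/4\), nor by \(b_{l\pm1}\), \(c_l\) or the source sheltering
\(a_l\). For even \(l\), it is not guarded by \(f\) or \(w_*\) either.
\item[(G2)] The vertex \(a_{l+1}\) is not guarded by any of
\(b_l,z_l,o_0,o_1,w_{l\pm1},w_*\).
\end{enumerate}
Since \(l\mapsto l+2\) is an automorphism, we may put
\[
 \alpha=W(w_1,w_2)=W(w_3,w_0),\qquad \beta=W(w_0,w_1)=W(w_2,w_3).
\]
We claim that
\begin{equation}\label{eq:ab}
 \Big(\frac{\delta}{K+3}\Big)^{10}\le\alpha\le\frac1K,\qquad
 \Big(\frac{\delta}{4}\Big)^{20}\le\beta\le\frac{\delta^{11}}{1-\delta}.
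\end{equation}

\emph{Lower bounds.}
Fix \(l\). Drop the index \(l+1\) from \(d,e,z,o,S\), and write \(t_i=t_{l,i}\)
and \(n=n_l\).
Let \(w\) range over the children of \(z\), and let \(c(w)\in S\) be its cap, so
that \(c(w_j)=c_j\) and \(c(w_*)=c_*\).
For \(i<n\) and \(c\in S\), let \(p_i(c)\) be the neighbor of \(t_i\) that is a
parent of \(c\); it is a link or \(g_l\).
Apply item~2 of Lemma~\ref{lmm:tools} to the following positions in order, taking
\(i=n-1,\dots,1\) in line~7.
\[
\begin{array}{r|l|l|l}
&\text{positions}&Q&\text{lines used}\\\hline
1&(z,o)&z,\ w_{l+1}&\\
2&(c,o),\quad c\in S&z&1\\
3&(c(w),w)&c(w),\ z&1\\
4&(p,w),\quad p\in P(c(w))&c(w)&2,3\\
5&(p,z),\ (p,o),\quad p\in\{d,e\}&p,\ c_{l+1}&2,4\\
6&(b_l,z),\ (b_l,o);\quad(t_n,z),\ (t_n,o)&d;\quad e&4,5\\
7&(t_i,z),\ (t_i,o)&t_{i+1},\ \text{all }p_i(c)&4,6,7\\
8&(t_1,w_{l+1})&a_l,\ t_1,\ p_1(c_{l+1})&4,7\\
9&(a_l,w_{l+1})&a_l,\ t_1&7,8\\
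10&(w_l,w_{l+1})&a_l,\ b_l&6,9
\end{array}
\]
In each line, every move of the opponent is a child of a member of \(Q\), or forms
an earlier position with a member of \(Q\).
No move of the opponent is a parent of a member of \(Q\).
All members of \(Q\) are sheltered, except \(z\) and \(w_{l+1}\) in lines 1--3.
These two have the sheltered neighbors \(c_{l+1}\) and \(a_{l+1}\), which no move
of the opponent in the relevant lines guards, by (G1) and (G2).
Thus \(W\ge r\ge0\) on all entries used.
There are \(n+8\) successive steps, each with \(|Q|\le|S|+1\).
So \(W(w_l,w_{l+1})\ge(\delta/(|S|+1))^{n+8}\), which gives both lower bounds.

\emph{Upper bounds.}
At \((w_l,w_{l+1})\), let the second player stay.
By (G2) and Lemma~\ref{lmm:tools}, all moves of the first player other than
\(w_l\) and \(a_l\) give at most \(0\).
At \((a_l,w_{l+1})\), let the second player move to \(z\).
By (G1), all moves other than \(t_1\) give at most \(0\). Hence
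\[
 W(w_l,w_{l+1})\le\max\{0,W(t_1,z)\}.
\]
For odd \(l\), let the second player move from \(z\) to a uniformly chosen
\(x_j\). These vertices are sheltered, and each vertex of \(N[t_1]\) is a parent
of at most one of them. So \(W(t_1,z)\le1/K\).
For even \(l\), let the second player stay at \(z\).
From \(t_i\) with \(i<12\), a move off the path \(t_1,\dots,t_{12}\) leads to
\(a_l\), \(g_l\) or a source of degree at most \(2\).
Such a vertex is not a parent of \(z\) and guards at most one vertex of \(S\), so
it gives at most \(0\).
Reaching \(t_{12}\) takes at least eleven rounds without payoff, so
\(W(t_1,z)\le\delta^{11}/(1-\delta)\). This proves~\eqref{eq:ab}.

\emph{The position \((o_1,o_0)\).}
The first player's moves are \(o_1,w_*,w_1,w_3\), and the second player's are
\(o_0,w_0,w_2\). The rows \(w_1,w_3\) and the columns \(w_2,w_0\) form the matrix
\[
 \begin{pmatrix}\alpha&-\beta\\-\beta&\alpha\end{pmatrix}.
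\]
For \(\delta=1/2\), \eqref{eq:ab} gives \(\alpha\le\beta\).
By (G2), the rows \(o_1\) and \(w_*\) give at most \(0\) against \(w_0\) and
\(w_2\). Mixing these two columns equally shows that \(W(o_1,o_0)\le0\).

For small \(\delta\), \eqref{eq:ab} gives \(\alpha>\beta\).
Line~4 gives \(W(f,w_0)>0\) and \(W(f,w_2)>0\).
Then \(W(f,o_0)>0\), using \(Q=\{f,c_0\}\) and line~2.
Moving to \(f\) now shows that \(W(w_*,o_0)>0\).
Neither \(w_0\) nor \(w_2\) guards \(f\), so the row \(w_*\) is nonnegative against
both. Play each of \(w_1\) and \(w_3\) with the same small positive probability,
and otherwise play \(w_*\).
Every column has positive expectation, so \(W(o_1,o_0)>0\).
\end{proof}

\end{document}
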